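\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{The Exact Leading Term of the Failure Probability of Random Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding needs no knowledge of the topology, at the price of a probability $P_e$ that some sink node cannot decode. We study $P_e$ for single-source acyclic multicast networks in which all local encoding coefficients are independent and uniform over a field of size $q$. For a network with $l$ sink nodes, $m$ internal nodes and minimum redundancy $\delta\geq0$, we prove that
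\[
P_e\leq \frac{\kappa}{(q-1)^{\delta+1}}+\binom{m+\delta+1}{\delta+1}\frac{(6m+1)l}{(q-1)^{\delta+2}},
\]
where the integer $\kappa$ is read off from the structure of the minimum cuts. The leading term is exact: for every fixed network and rate, $q^{\delta+1}P_e\to\kappa$ as $q\to\infty$. For fixed $\delta$, the second coefficient has the best possible order in $l$ and $m$. In comparison, the bound of Guang and Fu has the wrong exponent when $\delta\geq1$, and its leading constant can be too large by a factor $lm$ when $\delta=0$. Our bound is intended for fields that are large compared with $m$. For smaller fields we give a modest refinement of their product bound, valid whenever its factors are nonnegative.
\end{abstract}

\section{Introduction}

Ahlswede \emph{et al.} \cite{ACLY} showed that coding inside a network lets a source multicast at the smallest minimum cut capacity of its sinks. Linear codes reach this rate \cite{LYC}, have an algebraic description \cite{KM}, and can be found in polynomial time \cite{Jaggi}. Ho \emph{et al.} \cite{Ho} proposed drawing the coefficients at random and bounded the failure probability in terms of the number of channels. Geil \emph{et al.} \cite{GMT} refined that estimate using leading monomials. Balli \emph{et al.} \cite{BYZ} counted nodes instead of channels and took spare capacity into account. Guang and Fu \cite{GFsink,GF} then derived bounds from a choice of paths to the sinks; see also \cite{LGF}. Their bounds are attained by special networks, but they can be far from the failure probability of a given network. In this paper we prove a bound whose leading term is correct for every network in the following model.

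Let $G=(V,E)$ be a finite acyclic directed graph with unit capacity channels, parallel channels being allowed. The source node $s$ has no real incoming channels, and the $l$ sink nodes, which form the set $T$, have no outgoing channels. The other $m$ nodes are internal. We write $In(v)$ and $Out(v)$ for the channels entering and leaving $v$, and we fix a topological order of the nodes. Let $C_t$ be the minimum cut capacity between $s$ and $t$. The rate $w\geq1$ satisfies $w\leq C_t$ for all $t\in T$. The redundancy of $t$ is $\delta_t=C_t-w$, and $\delta=\min_{t\in T}\delta_t$. The base field $\mF$ has $q$ elements, and throughout
\[
p=\frac1{q-1}\leq1 .
\]
The message is a row vector $x\in\mF^w$, and a channel $e$ leaving $v$ carries $xf_e$, where $f_e=\sum_{d\in In(v)}k_{d,e}f_d$. At $s$ this sum runs over $w$ imaginary channels, whose vectors $f_d$ form the standard basis. All coefficients $k_{d,e}$ are independent and uniform in $\mF$. For a channel set $K$ put $F_K=(f_e:e\in K)$, and let $F_t=F_{In(t)}$.

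\begin{defn}
The failure probability at the sink node $t$ is $P_{e_t}=\Pr(\Rank F_t<w)$. The failure probability for the network is $P_e=\Pr(\Rank F_t<w\text{ for some }t\in T)$.
\end{defn}

Two earlier bounds are closest to ours. Choose $w$ channel-disjoint paths to each sink, and let $s=i_0,i_1,\dots,i_R$ be the non-sink nodes on these paths, in order. Let $m_k$ be the number of sinks whose paths use $i_k$, and $n_k$ the number for which $i_k$ is the last node so used. With $a=1-\prod_{h=1}^w(1-q^{-h})$, the main theorem of \cite{GF} is
\begin{equation}\label{eq:GF}
P_e\leq1-(1-a)^l\prod_{k=0}^{R-1}[1-(m_k-n_k)a],
\end{equation}
where the factors are understood to be nonnegative. The right side is $(\sum_km_k+o(1))/q$, whatever the redundancy. The bound of \cite{BYZ} is
\begin{equation}\label{eq:BYZ}
P_{e_t}\leq\binom{m+\delta_t+1}{\delta_t+1}p^{\delta_t+1}.
\end{equation}
It has the right exponent, but its constant uses the topology only through $m$ and $\delta_t$.

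Both bounds charge for a loss of rank at every node on the paths, although other channels often repair such a loss. We determine which losses are not repaired. Following a cut of the paths from node to node is the method of \cite{Jaggi,BYZ,GF}. The partial order used below is due to Picard and Queyranne \cite{PQ}, and our use of it parallels the Dulmage--Mendelsohn block triangular form \cite{DM}. The new step is the rerouting argument of Lemma~\ref{lem:key}, which shows that, to leading order, losses add up only when they occur in incomparable parts of the network.

\section{Failure Probability for Networks}

We first describe the structure that enters the bound. A \emph{two-terminal network} $H$ is an acyclic network with one source $s$ and one sink $t$. Nodes on no $s$--$t$ path are always discarded. In this way each $t\in T$ gives a two-terminal network $G_t$.

Let $\phi$ be the channel set of a maximum family of channel-disjoint $s$--$t$ paths in $H$. The \emph{residual graph} is obtained by reversing the channels of $\phi$. In it, every node reaches $s$ and is reachable from $t$, while $s$ does not reach $t$. For a strong component $X$ of the residual graph, let $I_X$ and $O_X$ be the sets of channels of $\phi$ that enter and leave $X$ in $H$.

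A \emph{block} is a strong component $\beta$ that contains neither terminal and has $I_\beta\neq\emptyset$. Two blocks, possibly of different sinks, are equal if their node sets, their sets $I_\beta$ and their sets $O_\beta$ all agree. Write $\beta'\preceq\beta$ if $\beta'$ is reachable from $\beta$ in the residual graph. An \emph{antichain} is a set of pairwise incomparable blocks, possibly empty. These notions do not depend on $\phi$. Indeed, two maximum flows differ by reversing directed cycles of the residual graph, which changes neither reachability nor the arcs between components.

Call a node set \emph{closed} if no residual arc leaves it. If $s\in A$ and $t\notin A$, the size of the set $\partial A$ of channels leaving $A$ is the flow value plus the number of residual arcs leaving $A$. So the minimum cuts are the sets $\partial A$ with $A$ closed. Such a cut meets each path once. Hence it determines, and is determined by, the down-set of blocks contained in $A$. This gives the correspondence of \cite{PQ}: if $A(\mA)$ is the smallest closed set containing $s$ and the blocks of $\mA$, then
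\[
\mA\longmapsto K(\mA)=\partial A(\mA)
\]
is a bijection from the antichains to the minimum cuts, regarded as channel sets.

\begin{defn}\label{def:kappa}
Let $T_0=\{t\in T:\delta_t=\delta\}$, and let $\mA$ range over the antichains of all $G_t$ with $t\in T_0$. Let $\kappa_1$ be the number of distinct channel sets $K(\mA)$ with $|\mA|\leq\delta$, and $\kappa_2$ the number of distinct antichains with $|\mA|=\delta+1$. Put $\kappa=\kappa_1+\kappa_2$.
\end{defn}

For fixed $\delta$, the number $\kappa$ can be computed in polynomial time from one maximum flow per sink. As an illustration, consider the butterfly network with $w=2$ and channels
\begin{gather*}
e_1=(s,i_1),\quad e_2=(s,i_2),\quad e_3=(i_1,t_1),\quad e_4=(i_1,i_3),\quad e_5=(i_2,i_3),\\
e_6=(i_2,t_2),\quad e_7=(i_3,i_4),\quad e_8=(i_4,t_1),\quad e_9=(i_4,t_2).
\end{gather*}
Here $\delta=0$, and $K(\emptyset)=\{e_1,e_2\}$ for both sinks. All blocks are single nodes. Their pairs $(I_\beta;O_\beta)$ are $(e_1;e_3)$, $(e_2;e_5)$, $(e_5;e_7)$, $(e_7;e_8)$ for $t_1$, and $(e_2;e_6)$, $(e_1;e_4)$, $(e_4;e_7)$, $(e_7;e_9)$ for $t_2$. Thus $\kappa=1+8=9$. This agrees with the direct calculation $P_e\sim9/q$ in \cite{GFbutterfly}, whereas the bound \eqref{eq:GF} is asymptotic to $10/q$.

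\begin{thm}\label{thm:main}
For every network $G$, every rate $w\leq\min_tC_t$ and every finite field,
\begin{equation}\label{eq:main}
P_e\leq\kappa\,p^{\delta+1}+(6m+1)\,l\binom{m+\delta+1}{\delta+1}p^{\delta+2}.
\end{equation}
Moreover, for fixed $G$ and $w$, we have $\lim_{q\to\infty}q^{\delta+1}P_e=\kappa$.
\end{thm}

The proof of \eqref{eq:main} rests on five lemmas. The first is standard.

\begin{lemma}\label{lem:matrix}
A uniform $n\times n'$ matrix $Y$ over $\mF$ satisfies, for $i\geq1$,
\[
\Pr(\Rank\, Y\leq\min(n,n')-i)\leq p^{i(i+|n-n'|)}.
\]
If $1\leq n\leq n'$, then also $\Pr(\Rank\, Y<n)\geq q^{-(n'-n+1)}$.
\end{lemma}
\begin{IEEEproof}
We may assume $i\leq n\leq n'$. The space $\mF^n$ has at most $q^{i(n-i)}\prod_{h=1}^i(1-q^{-h})^{-1}$ subspaces of dimension $i$, and each lies in the left kernel with probability $q^{-in'}$. The product of these numbers is $q^{-i(n'-n)}\prod_{h=1}^i[q^{h-1}(q^h-1)]^{-1}$. Since $q^{h-1}(q^h-1)\geq(q-1)^{2h-1}$, the first bound follows. For the second, either the first $n-1$ rows are dependent, or the last row lies in their span with probability $q^{n-1-n'}$.
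\end{IEEEproof}

We separate the source coefficients from the internal ones. In any network, let $g_e$, $e\in Out(s)$, be the standard basis of $\mF^{Out(s)}$, and put $g_e=\sum_dk_{d,e}g_d$ for the other channels. Let $\rho(K)$ be the rank of $\{g_e:e\in K\}$. For a two-terminal network $H$ with minimum cut capacity $C$, define
\[
M_H=(g_e:e\in In(t)),\qquad D(H)=C-\Rank\, M_H .
\]
The vectors $g_e$ on any cut span the columns of $M_H$, so $D(H)\geq0$. Write $D_t=D(G_t)$.

In $G$ we have $f_e=Bg_e$, where $B$ is the uniform matrix of source coefficients. So, given internal coefficients with $\rho(K)=w+i\geq w$, Lemma~\ref{lem:matrix} yields
\begin{equation}\label{eq:source}
q^{-i-1}\leq\Pr(\Rank\, F_K<w\mid\text{internal coefficients})\leq p^{i+1}.
\end{equation}

The next lemma extends the cuts of paths of \cite{BYZ} to channel sets that need not conserve flow.

\begin{lemma}\label{lem:flow}
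Let $\psi$ be any set of channels of a two-terminal network $H$. Suppose that $d_v^-$ of them enter and $d_v^+$ of them leave the internal node $v$. There are nonnegative integer random variables $\xi_v$, each determined by the coefficients at $v$ and at earlier nodes, such that
\[
\Rank\, M_H\geq|\psi\cap Out(s)|-\sum_v\max(d_v^--d_v^+,0)-\sum_v\xi_v .
\]
Given the coefficients at earlier nodes, the event $\xi_v\geq i$ has probability at most $p^{i(i+|d_v^--d_v^+|)}$ for $i\geq1$. If $\psi$ does not meet $v$, then $\xi_v=0$.
\end{lemma}
\begin{IEEEproof}
Start with $CUT=\psi\cap Out(s)$ and visit the internal nodes in order. At $v$, replace the channels of $\psi$ entering $v$ by those leaving $v$. Let $\xi_v$ be the amount, if any, by which the decrease of $\rho(CUT)$ exceeds $\max(d_v^--d_v^+,0)$. The final set $CUT$ lies in $In(t)$, which gives the rank inequality.

Now fix the coefficients before $v$. Let $U$ be the span of the vectors on the channels of $CUT$ that do not enter $v$. Before the step, $\rho(CUT)=\dim U+r$ with $r\leq d_v^-$. Modulo $U$, the $d_v^+$ new vectors are independent and uniform in a space of dimension at least $r$. Projecting them on $r$ coordinates gives a uniform $r\times d_v^+$ matrix $Y$, and the decrease is at most $r-\Rank\, Y$. Append independent uniform rows to obtain a $d_v^-\times d_v^+$ matrix $Y'$. Then $r-\Rank\, Y\leq d_v^--\Rank\, Y'$, so $\xi_v\leq\min(d_v^-,d_v^+)-\Rank\, Y'$. Lemma~\ref{lem:matrix} finishes the proof.
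\end{IEEEproof}

We call the variables $\xi_v$ \emph{losses}. Given the earlier coefficients, $\xi_v^2\geq i$ has probability at most $p^i$. If $\sum_v\xi_v^2\geq j$, there are integers $0\leq i_v\leq\xi_v^2$ with sum $j$. For at most $n$ internal nodes and $j\geq1$, the chain rule therefore gives
\begin{equation}\label{eq:count}
\Pr\Big(\sum_v\xi_v^2\geq j\Big)\leq\binom{n+j-1}{j}p^j,
\qquad
\Pr(D(H)\geq j)\leq\binom{n+j-1}{j}p^j ,
\end{equation}
the second bound being obtained with $\psi=\phi$. With \eqref{eq:source} we recover \eqref{eq:BYZ}, in the form
\begin{equation}\label{eq:r}
P_{e_t}\leq\sum_{j=0}^{r+1}\Pr(D_t\geq j)\,p^{r+1-j}\leq\binom{m+r+1}{r+1}p^{r+1}
\qquad(0\leq r\leq\delta_t).
\end{equation}

Each strong component $X$ defines a two-terminal network $H_X$. It consists of the channels inside $X$, the channels $I_X$ attached to a new source, and the channels $O_X$ attached to a new sink. If $X$ contains $s$ or $t$, that terminal is kept in place of the new one. The coefficients are inherited from $H$, and $\phi$ restricts to a maximum flow of $H_X$.

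For a block $\beta$, the matrix $M_\beta=M_{H_\beta}$ is square, and we call $\beta$ \emph{singular} if $\det M_\beta=0$. Let $\mS_\mA$ be the event that all blocks of $\mA$ are singular. Distinct blocks of $H$ have disjoint node sets, so they are singular independently.

\begin{lemma}\label{lem:structure}
Let $H$ be a two-terminal network with minimum cut capacity $C$.
\begin{enumerate}
\item[(a)] $D(H)\leq\sum_XD(H_X)$, where $X$ runs over the strong components.
\item[(b)] If $\mA$ is an antichain and $\mS_\mA$ occurs, then $\rho(K(\mA))\leq C-|\mA|$.
\item[(c)] A channel set that is a minimum cut of both $G_t$ and $G_{t'}$ corresponds to the same antichain in both.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A \emph{signal} is a vector $y=(y_e)$ that satisfies $y_e=\sum_dk_{d,e}y_d$ at all internal nodes. Its values on $Out(s)$ are arbitrary and determine the others.

(a) Order the components as $X_0,\dots,X_r$ so that each initial union is closed. Then $s\in X_0$ and $t\in X_r$. A channel between two components goes forward if it is in $\phi$, and backward otherwise. Let $N_i$ be the space of signals that vanish on $In(t)$ and on all channels with head in $X_{i+1}\cup\dots\cup X_r$. Such signals also vanish on the channels with tail in that set.

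Thus $y\in N_i$ restricts to a signal of $H_{X_i}$ that vanishes at its sink. For $i\geq1$, the restriction of $y$ to $I_{X_i}$ lies in the left kernel of $M_{H_{X_i}}$, which has dimension $D(H_{X_i})$. If this restriction is zero, then $y\in N_{i-1}$. Hence $\dim N_i-\dim N_{i-1}\leq D(H_{X_i})$. In the same way, $\dim N_0\leq|Out(s)|-C+D(H_{X_0})$. Since $\dim N_r=|Out(s)|-C+D(H)$, summing proves (a).

(b) Put $A=A(\mA)$ and $K=\partial A$. For $\beta\in\mA$, no residual arc goes from $A\setminus\beta$ to $\beta$, because $\mA$ is an antichain and $\beta$ is a strong component that is not reachable from $s$. So $O_\beta\subseteq K$, and every channel that enters $\beta$ and is not in $I_\beta$ comes from outside $A$.

For a signal $y$, define $\Phi(y)\in\mF^K$ to be $y|_{I_\beta}M_\beta$ on $O_\beta$ for $\beta\in\mA$, and $y_e$ on the other channels $e\in K$. On $\mS_\mA$ the linear map $\Phi$ has rank at most $C-|\mA|$. It suffices to show that $\Phi(y)=0$ implies $y|_K=0$.

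Otherwise choose $e\in K$ with $y_e\neq0$ whose tail $v$ is earliest. Then $e\in O_\beta$ for some $\beta\in\mA$. By induction along the order, all nodes outside $A$ that precede $v$ receive and send only zeros. So the nodes of $\beta$ up to $v$ get nonzero input from outside $\beta$ only through $I_\beta$. This gives $y_e=\Phi(y)_e=0$, a contradiction.

(c) Let $K$ be the cut, and let $W(K)$ be the set of nodes reachable from $s$ in $G$ after $K$ is deleted. The nodes of $W(K)$ that belong to $G_t$ are those from which a channel of $K$ can be reached. They form a set $A$, which is therefore the same for $t$ and $t'$. In both networks $\partial A\subseteq K$, so $\partial A=K$ and $A$ is closed.

Each path of a maximum flow stays in $A$ until it crosses $K$, and never returns. We may thus replace the initial segments of the paths to $t'$ by those of the paths to $t$. The two residual graphs then agree on $A$, and so do the blocks in $A$ and their order. The antichain of $K$ consists of the maximal ones among these blocks.
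\end{IEEEproof}

By part (b), an antichain of $j$ singular blocks forces $D(H)\geq j$. We now show that every other cause has probability of smaller order.

\begin{lemma}\label{lem:key}
Let $H$ have at most $n$ internal nodes and let $j\geq1$. Let $\mR_j(H)$ be the event that $D(H)\geq j$ but $\mS_\mA$ occurs for no antichain of size $j$. Then
\[
\Pr(\mR_j(H))\leq2n\binom{n+j-1}{j}p^{j+1}.
\]
\end{lemma}
\begin{IEEEproof}
The case $n=0$ is trivial. Apply Lemma~\ref{lem:flow} to each $H_X$ with the restriction of $\phi$. This gives a loss $\xi_v$ at every internal node of $H$, with $D(H_X)\leq\sum_{v\in X}\xi_v$. The conditional bounds remain valid given all earlier coefficients of $H$. By \eqref{eq:count}, the event $\sum_v\xi_v^2\geq j+1$ has probability at most $\binom{n+j}{j+1}p^{j+1}$.

Suppose that $\mR_j(H)$ occurs and this event does not. By Lemma~\ref{lem:structure}(a),
\[
j\leq D(H)\leq\sum_XD(H_X)\leq\sum_v\xi_v\leq\sum_v\xi_v^2\leq j .
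\]
So $\xi_v=1$ on a set $S$ of $j$ nodes met by $\phi$, $\xi_v=0$ elsewhere, and $D(H_X)=|S\cap X|$ for all $X$. The nodes of $S$ cannot lie in $j$ distinct incomparable blocks, since these blocks would all be singular. Hence the residual graph contains a simple path $P$ of one of three kinds:
\begin{enumerate}
\item from $s$ to a node of $S$;
\item from a node of $S$ to $t$;
\item from one node of $S$ to another.
\end{enumerate}

For each set $S$ of $j$ internal nodes that admits such a path, fix one in advance. Let $S'$ be the set of its endpoints in $S$, and let $\psi$ be the symmetric difference of $\phi$ and the channel set of $P$. For $\psi$, the difference $d_v^+-d_v^-$ at an internal node is $1$ if $P$ starts there, $-1$ if $P$ ends there, and $0$ otherwise. The number of channels leaving $s$ increases by one in the first case and is unchanged in the others. Lemma~\ref{lem:flow}, applied to $H$ and $\psi$, gives new losses $\xi'_v$, and in all three cases
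\[
D(H)\leq|S'|-1+\sum_v\xi'_v .
\]

If $\xi'_v\leq1$ on $S\setminus S'$ and $\xi'_v=0$ elsewhere, then $D(H)\leq j-1$. So some internal node $v$ satisfies one of
\[
v\notin S,\ \xi'_v\geq1;\qquad v\in S',\ \xi'_v\geq1;\qquad v\in S\setminus S',\ \xi'_v\geq2 .
\]
Given the earlier coefficients, these events have probability at most $p$, $p^2$ and $p^4$, respectively. In addition $\xi_u\geq1$ for every $u\in S\setminus\{v\}$, and each of these events has conditional probability at most $p$. For fixed $S$ and $v$, the chain rule bounds the joint probability by $p^{j+1}$. Therefore
\[
\Pr(\mR_j(H))\leq\Big[\binom{n+j}{j+1}+n\binom nj\Big]p^{j+1},
\]
and each term in the bracket is at most $n\binom{n+j-1}{j}$.
\end{IEEEproof}

We note one more property of blocks. A channel inside $\beta$ that is not in $\phi$ lies on a residual cycle inside $\beta$, and switching $\phi$ along this cycle gives another maximum flow. Since $H_\beta$ is acyclic, it follows that
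\begin{equation}\label{eq:used}
\text{every channel of $H_\beta$ lies in some family of $|I_\beta|$ channel-disjoint paths from $I_\beta$ to $O_\beta$.}
\end{equation}
The last lemma says that, to leading order, a block fails as often as a single node.

\begin{lemma}\label{lem:block}
The probability $\pi_\beta$ that a block with $n$ nodes is singular satisfies
\[
1/q\leq\pi_\beta\leq\min\{np,\ p+4n^2p^2\}.
\]
\end{lemma}
\begin{IEEEproof}
The bound $np$ is \eqref{eq:count} with $j=1$. Work in $H_\beta$, put $d=|I_\beta|$, and let $z$ be the last node of $\beta$. It has $c\geq1$ outgoing channels by \eqref{eq:used}, and they all end at the sink. The determinant is a linear form in the coefficients of any one of these channels, so $\pi_\beta\geq1/q$.

Consider the cut of $H_\beta$ whose source side has the set $Z\subseteq\beta$ of internal nodes. It has size $d$ if $Z=\emptyset$ or $Z=\beta$. Otherwise it is larger, because $\beta$ is strongly connected in the residual graph.

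Form $H'$ by deleting the outgoing channels of $z$ and merging $z$ with the sink. Its cuts are those with $z\notin Z$, so it has a unique minimum cut, of size $d$. Form $H''$ by deleting $z$. Its cuts are those with $z\in Z$, with the $c$ outgoing channels of $z$ removed, so it has a unique minimum cut, of size $d-c$. A network with a unique minimum cut has no blocks. By Lemma~\ref{lem:key} with $j=1$, each of $D(H')$ and $D(H'')$ is positive with probability at most $2n^2p^2$. (If $d=c$, then $D(H'')=0$.)

Suppose that both are zero, an event that does not involve the coefficients at $z$. Then the $d-c$ columns of $M_\beta$ that do not come from $z$ are independent, and together with the inputs of $z$ they span $\mF^d$. Modulo these columns, the other $c$ columns form a uniform $c\times c$ matrix. It is singular with probability at most $p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
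Put $C=w+\delta$ and $\Theta=\binom{m+\delta+1}{\delta+1}=1+\sum_{j=1}^{\delta+1}\binom{m+j-1}{j}$. To each antichain $\mA$ of $G_t$, with $t\in T_0$ and $j=|\mA|\leq\delta+1$, we attach a \emph{critical event}. If $j=\delta+1$, it is $\mS_\mA$. If $j\leq\delta$ and $K=K(\mA)$, it is
\[
\mE_K=\mS_\mA\cap\{\rho(K)=C-j\}\cap\{\Rank\, F_K<w\}.
\]
By Lemma~\ref{lem:structure}(c), $\mE_K$ depends only on $K$. So the critical events are indexed by the $\kappa$ objects of Definition~\ref{def:kappa}.

By \eqref{eq:source} and Lemma~\ref{lem:block}, the critical event of $\mA$ has probability at most $p^{\delta+1}\prod_{\beta\in\mA}\lambda_\beta$, where $\lambda_\beta=\min\{|\beta|,1+4|\beta|^2p\}\geq1$. Since $\sum_{\beta\in\mA}|\beta|\leq m$,
\[
\prod_{\beta\in\mA}\lambda_\beta-1\leq\sum_{\beta\in\mA}(\lambda_\beta-1)\prod_{\beta'\in\mA\setminus\{\beta\}}\lambda_{\beta'}\leq4mp\prod_{\beta\in\mA}|\beta| .
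\]
For one sink, the sum of $\prod_{\beta\in\mA}|\beta|$ over the antichains of size $j$ is at most $\binom mj$, and $\sum_{j\leq\delta+1}\binom mj\leq\Theta$. Hence the critical events have total probability at most
\begin{equation}\label{eq:critical}
\kappa p^{\delta+1}+4m|T_0|\Theta p^{\delta+2}.
\end{equation}

Now suppose that $t\in T_0$ fails, and put $j=\min(D_t,\delta+1)$. Assume first that $j=0$ or that $\mR_j(G_t)$ does not occur. Then $\mS_\mA$ occurs for some antichain of size $j$. If $j=\delta+1$, this is a critical event. If $j\leq\delta$ and $K=K(\mA)$, then Lemma~\ref{lem:structure}(b) gives
\[
C-j=\rho(In(t))\leq\rho(K)\leq C-j .
\]
So the vectors on $K$ and on $In(t)$ have the same span, and $\mE_K$ occurs. By \eqref{eq:source} and Lemma~\ref{lem:key}, the remaining failures of $t$ have probability at most
\[
\sum_{j=1}^{\delta+1}\Pr(\mR_j(G_t))\,p^{\delta+1-j}\leq2m\Theta p^{\delta+2}.
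\]

Finally, for $t\notin T_0$, inequality \eqref{eq:r} with $r=\delta+1$ gives $P_{e_t}\leq(m+1)\Theta p^{\delta+2}$. Adding these terms to \eqref{eq:critical} proves \eqref{eq:main}. The limit follows from \eqref{eq:main} and the lower bound of Theorem~\ref{thm:lower} below.
\end{IEEEproof}

\begin{rem}
The following network shows how large the gain can be, and also that the second term has the right order. Let $m\geq2$ and $C=w+\delta\geq m$. Take internal nodes $u,v_1,\dots,v_{m-1}$, with $C$ channels from $s$ to $u$ and one channel from $u$ to each $v_i$. Every sink receives one channel from each $v_i$ and $C+2-m$ channels from $u$. The only minimum cut of any sink is $Out(s)$, so $\kappa=1$.

For $\delta=0$, any $w$ channel-disjoint paths to a sink use at least $m-1$ internal nodes. So the bound \eqref{eq:GF} is at least $(lm+o(1))/q$, and so is the sum of \eqref{eq:BYZ} over the sinks, whereas $P_e\sim1/q$. For example, with $w=m=100$, $l=10$ and $q=2^{16}$, the bound \eqref{eq:GF} exceeds $1.5\cdot10^{-2}$ and the bound \eqref{eq:main} is below $1.6\cdot10^{-4}$.

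For any $\delta$, decoding fails if $\Rank\, B<w$. It also fails if, for some sink, $\delta+2$ of the channels from the nodes $v_i$ have coefficient zero. These two events are independent, so
\[
P_e\geq q^{-\delta-1}+l\binom{m-1}{\delta+2}q^{-\delta-2}-O(q^{-\delta-3}).
\]
Thus the coefficient of $p^{\delta+2}$ in \eqref{eq:main} cannot be replaced by less than $l\binom{m-1}{\delta+2}-\delta-1$. For fixed $\delta$ and large $m$, both coefficients are of order $lm^{\delta+2}$.
\end{rem}

When $q$ is not large compared with $m$, the bound \eqref{eq:main} can be weaker than \eqref{eq:GF}. In that range a small change in the argument of \cite{GF} still gives a refinement.

\begin{thm}\label{thm:product}
In the notation of \eqref{eq:GF}, suppose that $(m_k-n_k)a\leq1$ for all $k$. Then
\[
P_e\leq1-(1-a)^l\prod_{k:\,m_k>n_k}\big[1-(m_k-n_k)a+(m_k-n_k-1)a^2\big].
\]
This bound never exceeds \eqref{eq:GF}, and it is strictly smaller if $m_k-n_k\geq2$ for some $k$.
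\end{thm}
\begin{IEEEproof}
For each sink, follow the cut of its $w$ paths through $i_0,\dots,i_R$, starting from the imaginary channels. Fix coefficients before $i_k$ for which the vectors $f_e$ on every current cut have rank $w$. For a sink $t$ with $d\geq1$ paths through $i_k$, let $\Gamma_t$ be the event that its next cut has rank $w$.

Expose the channels leaving $i_k$ one at a time. The event $\Gamma_t$ requires the successive vectors on the paths of $t$ to avoid subspaces of codimension $d,d-1,\dots,1$ in the input space of $i_k$. So $\Pr(\Gamma_t)=\prod_{h=1}^d(1-q^{-h})\geq1-a$.

Subspaces of codimensions $h$ and $h'$ meet in codimension at most $h+h'$. A uniform vector therefore avoids both with probability at least $(1-q^{-h})(1-q^{-h'})$. Multiplying over the channels gives $\Pr(\Gamma_t\cap\Gamma_{t'})\geq\Pr(\Gamma_t)\Pr(\Gamma_{t'})$, and hence $\Pr(\Gamma_t\setminus\Gamma_{t'})\leq a\Pr(\Gamma_t)$. If $m_k>n_k$, the $m_k-n_k$ sinks for which $i_k$ is not last thus all succeed at $i_k$ with probability at least $(1-a)[1-(m_k-n_k-1)a]$. This is the factor in the statement.

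The other $n_k$ sinks use only channels that go directly from $i_k$ to themselves. Their events are independent of each other and of the rest, and contribute at least $(1-a)^{n_k}$. Multiply over $k$ and use $\sum_kn_k=l$.
\end{IEEEproof}

If only $l$, $m$ and $\delta$ are known, Theorem~\ref{thm:main} gives the worst limiting behavior. Limits of this kind go back to \cite{BYZ,BZ}, and no novelty is claimed for a single sink. The case $\delta=0$ is in \cite{GF}.

\begin{thm}
Over all networks and rates with $l$ sink nodes, $m$ internal nodes and minimum redundancy $\delta$,
\[
\max\ \lim_{q\to\infty}q^{\delta+1}P_e=l\sum_{j=0}^{\delta+1}\binom mj .
\]
\end{thm}
\begin{IEEEproof}
Each sink has at most $m$ blocks, so $\kappa$ is at most the right side. For equality, take $C=w+\delta>m$. Give each internal node one channel from $s$ and one channel to each sink, and add $C-m$ channels from $s$ to each sink. Every sink then has $m$ incomparable blocks, and no block or minimum cut is shared by two sinks.
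\end{IEEEproof}

\section{Failure Probability at Sink Node}

For one sink node there are no repetitions to remove in Definition~\ref{def:kappa}. Applying Theorem~\ref{thm:main} to $G_t$ gives the following.

\begin{thm}
Let $\kappa_t$ be the number of antichains of $G_t$ with at most $\delta_t+1$ blocks, the empty one included. Then
\[
P_{e_t}\leq\kappa_t\,p^{\delta_t+1}+(6m+1)\binom{m+\delta_t+1}{\delta_t+1}p^{\delta_t+2},
\]
and $q^{\delta_t+1}P_{e_t}\to\kappa_t$ as $q\to\infty$ with $G$ and $w$ fixed.
\end{thm}

When $\delta_t=0$, the constant is one plus the number of blocks. In the bound of \cite{GFsink,GF} it is one plus the number of internal nodes on the chosen paths. The two agree for the plait networks of those papers, where each internal node is a block. At the other extreme, when $w=1$, every antichain has at most $C_t=\delta_t+1$ blocks, so $\kappa_t$ is the number of minimum cuts.

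\section{Lower Bounds on the Failure Probabilities}

Guang and Fu \cite{GF} give the lower bound $P_e\geq q^{-\delta-1}$. We raise its leading constant to $\kappa$. In this section, the constants in $O(\cdot)$ depend only on $G$ and $w$.

\begin{thm}\label{thm:lower}
For fixed $G$ and $w$, we have $P_e\geq\kappa q^{-\delta-1}-O(q^{-\delta-2})$.
\end{thm}
\begin{IEEEproof}
Keep $C=w+\delta$, and call a probability \emph{negligible} if it is $O(q^{-\delta-2})$. Every critical event implies failure. This is clear for $\mE_K$, and for $\mS_\mA$ it follows from Lemma~\ref{lem:structure}(b).

For an antichain of $G_t$ of size $j$, Lemma~\ref{lem:block} gives $q^{-j}\leq\Pr(\mS_\mA)=O(q^{-j})$. On $\mS_\mA$, the equality $\rho(K(\mA))=C-j$ can fail only if $D_t\geq j+1$, which has probability $O(q^{-j-1})$ by \eqref{eq:count}. With \eqref{eq:source}, each of the $\kappa$ critical events has probability at least $q^{-\delta-1}-O(q^{-\delta-2})$. By Bonferroni's inequality, it remains to show that their pairwise intersections are negligible.

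\emph{Case 1: $\mE_K$ and $\mS_\mA$ with $|\mA|=\delta+1$.} The event $\mS_\mA$ involves only internal coefficients and has probability $O(q^{-\delta-1})$. The event $\mE_K$ requires $\rho(K)\geq w$, so by \eqref{eq:source} its conditional probability is at most $p$.

\emph{Case 2: $\mE_K$ and $\mE_{K'}$ with $K\neq K'$.} Let these belong to sinks $t,t'$ and antichains $\mA,\mA'$ of sizes $j,j'\leq\delta$. On the intersection there are nonzero $x,x'$ with $xF_K=0$ and $x'F_{K'}=0$. Up to scalars, each has $O(q^{w-1})$ possible values.

If $x$ and $x'$ are linearly independent, then $xB$ and $x'B$ are independent and uniform. Given internal coefficients with the required ranks, such a pair exists with probability $O(q^{-(\delta+1-j)-(\delta+1-j')})$. Multiplied by $\Pr(\mS_\mA)=O(q^{-j})$, this is negligible.

We may therefore take $x'=x$. We follow this message through the network, as in the random coding arguments of \cite{ACLY,Ho}. Call a node \emph{active} if it is $s$ or receives a nonzero symbol. Let $L(x)$ be the set of channels that have an active tail and carry zero. Given the earlier symbols, the outputs of an active node are independent and uniform. So $\Pr(L\subseteq L(x))\leq q^{-|L|}$ for every channel set $L$. In particular, the probability that $|L(x)|>C$ for some $x\neq0$ is $O(q^{w-1-(C+1)})$, which is negligible.

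Every path from $s$ to $t$ or $t'$ contains a channel that carries zero, and the first such channel is in $L(x)$. So we may assume that $L=L(x)$ is a minimum cut for both sinks, and by symmetry that $L\neq K$. The active nodes are exactly those of $W(L)$. As in the proof of Lemma~\ref{lem:structure}(c), the ones in $G_t$ form a closed set. If this set met every block of $\mA$, it would contain $A(\mA)$. All tails of $K$ would then be active, giving $K\subseteq L$ and so $K=L$. Hence some $\beta\in\mA$ is disjoint from $W(L)$.

For fixed $x$ and $L$, the event $L(x)=L$ is determined by the coefficients at the nodes of $W(L)$, since it can be tested with the outputs of all other nodes set to zero. It is thus independent of the singularity of $\beta$. Summing over $x$, $L$ and $\beta$ gives $O(q^{w-1}q^{-C}q^{-1})$, which is negligible.

\emph{Case 3: $\mS_\mA$ and $\mS_{\mA'}$ with $\mA\neq\mA'$, both of size $\delta+1$.} Regard $\Delta_\beta=\det M_\beta$ as a polynomial in the coefficients, and let $\var(\beta)$ be the set of variables that occur in it. By Lindstr\"om's lemma \cite{Lind} (see also \cite{GMT}), $\Delta_\beta$ is a signed sum over the families of $|I_\beta|$ channel-disjoint paths from $I_\beta$ to $O_\beta$ in $H_\beta$. Each family contributes the product of the $k_{d,e}$ along its paths. These monomials are distinct and squarefree, so nothing cancels in any characteristic.

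By \eqref{eq:used}, the nonempty set $\var(\beta)$ determines the block. Its nodes are the heads of the first indices $d$, the set $I_\beta$ consists of the channels that occur only as a first index, and $O_\beta$ consists of those that occur only as a second index. Within one antichain the sets $\var(\beta)$ are disjoint.

Suppose that every such set of either antichain contained a set of the other. For $\beta'\in\mA'$ we would get $\var(\beta')\supseteq\var(\beta)\supseteq\var(\beta'')$ with $\beta\in\mA$ and $\beta''\in\mA'$. This forces $\beta''=\beta'=\beta$, and so $\mA=\mA'$. Hence, after exchanging the antichains if necessary, there is a block $\beta'\in\mA'$ such that every $\beta\in\mA$ has a variable $k_\beta\in\var(\beta)\setminus\var(\beta')$.

Write $\Delta_\beta=u_\beta k_\beta+v_\beta$, where $u_\beta\neq0$ and $v_\beta$ are polynomials in the other variables. A nonzero polynomial of degree at most $|E|$ vanishes with probability at most $|E|/q$ \cite{Schwartz}. So Lemma~\ref{lem:block} gives
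\[
\Pr(u_\beta=v_\beta=0)=\pi_\beta-\frac1q\Pr(u_\beta\neq0)=O(q^{-2}).
\]
By the independence of the blocks of $\mA$, the part of $\mS_\mA$ on which some $u_\beta$ vanishes is negligible. Now fix all variables except the $k_\beta$. This determines $\Delta_{\beta'}$ and all $u_\beta$ and $v_\beta$. If no $u_\beta$ vanishes, then $\mS_\mA$ has conditional probability $q^{-\delta-1}$. So the rest of the intersection has probability at most $\pi_{\beta'}q^{-\delta-1}$, which is negligible.
\end{IEEEproof}

\begin{rem}
The lower bounds $P_e\geq q^{-\delta-1}$ and $P_{e_t}\geq q^{-\delta_t-1}$ of \cite{GF} are therefore asymptotically exact if and only if $\kappa=1$ and $\kappa_t=1$, respectively. The second condition says that the minimum cut between $s$ and $t$ is unique.
\end{rem}

\end{document}
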